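# Does a Small Monge–Ampère Loss Certify the Spectrum of a Calabi–Yau Metric?

Claude

*Autonomous unpublished manuscript*

## Abstract

Numerical Calabi–Yau metrics are commonly trained and evaluated through the residual of a complex Monge–Ampère equation, often in the $L^1$ norm known as the $\sigma$-measure. Their Laplace eigenvalues are then used as approximations of Kaluza–Klein masses. We determine which losses justify this step. In complex dimension $n$, a convex penalty on the residual controls the spectrum if and only if it grows at least like $t\log^n t$. Thus the $\sigma$-measure alone is insufficient, while every $L^p$ norm with $p>1$ gives an eigenvalue error that is linear in the residual. The proof rests on a general theorem in Kähler geometry: the reciprocal eigenvalues depend Hölder continuously on the volume form. This estimate needs no curvature bound and is uniform in the index of the eigenvalue and in the Kähler class. Distances behave differently. For $n\ge2$, a metric with arbitrarily small $L^\infty$ residual can have arbitrarily small diameter.

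## 1 Introduction

Yau's theorem [1] provides a Ricci-flat metric in every Kähler class of a compact Calabi–Yau manifold, but gives no formula for it. In applications the metric is approximated by an algebraic ansatz [2, 3, 4] or a neural network [5, 6]. The Ricci-flat volume form is known explicitly, so the approximation is judged by the error in its volume form. The $L^1$ norm of this error is the $\sigma$-measure [3].

The quantities of interest depend on more than the volume form. A leading example is the spectrum of the scalar Laplacian, which has been computed from approximate metrics since [7] and used to test the swampland distance conjecture [8]. Its sensitivity to the quality of the metric has been studied experimentally [9]. However, the residual only measures the determinant of the metric tensor, and a matrix of determinant one can be arbitrarily degenerate. This leaves a basic question:

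> *Which Monge–Ampère losses force the spectrum of an approximate metric to be close to that of the Ricci-flat metric?*

To our knowledge, no answer was available without further control of the approximate metric. We approach the question through an idea of Wang, Li, He and Wang [10], developed for Hamilton–Jacobi–Bellman equations. They choose a loss by asking in which norms the equation is stable. They find a dimension-dependent threshold, below which a concentrated residual is cheap in the loss but changes the solution substantially. We show that the Calabi–Yau problem has such a threshold and locate it exactly. Here the dimension appears in the power of a logarithm.

The paper makes three contributions.

- We prove that the Laplace spectrum of a Kähler metric is a Hölder continuous function of its volume form, without curvature assumptions and uniformly over Kähler classes, including collapsing ones.
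- We characterize the convex losses that control the spectrum. For these losses, once they are small, the eigenvalue error is $O(\sigma)$, and this order is optimal.
- We show that no $L^p$ loss, including $p=\infty$, controls distances when $n\ge2$.

## 2 Related Works

Rigorous error control for numerical Calabi–Yau metrics has relied on perturbation arguments in strong norms. Douglas, Gómez-Serrano, Lehmann, Platt and Qi [11] carried this out by computer for a particular K3 surface, certifying geometric bounds for the approximate metric in addition to its residual. The review [12] notes that extending such certificates to threefolds or across moduli space requires new bounds for each geometry. Our conclusions concern the spectrum and not the pointwise metric, but our hypotheses involve only the loss.

Cheeger and Colding [13] proved spectral convergence under a Ricci lower bound and measured Gromov–Hausdorff convergence. A small loss supplies neither. Without curvature assumptions, Guo, Phong, Song and Sturm [14] obtained Sobolev inequalities and eigenvalue lower bounds for Kähler metrics with volume density bounded in $L\log^qL$, $q>n$. See [15, 16] for refinements. These results bound the eigenvalues of one metric and do not compare two spectra. Our Lemma B.2 is a tool of this kind. Like those works, it uses auxiliary Monge–Ampère equations, a method originating in [17, 18].

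The closest stability results are due to Guo, Song and Sturm. In [19] they prove that, for densities bounded in $L^p$, the distance function is upper semicontinuous with respect to $L^1$ convergence. Theorem 4.5 shows that lower semicontinuity fails even under uniform convergence. In [20, Lemma 5.3] they prove spectral convergence along certain regularizations of singular metrics, using local convergence away from an exceptional set. Theorem 4.2 compares arbitrary metrics in a Kähler class and gives a rate.

Several other ingredients are borrowed. The functional $J$ in Appendix B is the pluricomplex energy of Berman, Boucksom, Guedj and Zeriahi [21]. Radial examples related to those of Appendix D appear in [22]. First variations of eigenvalues in a Kähler class were studied in [23]. The main new step is to recover the Green operator from second differences of $J$, with an error that does not depend on the regularity of the metric.

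## 3 Preliminary

**Kähler metrics and their spectra.** Let $X$ be a compact connected complex manifold of dimension $n\ge1$ with a fixed Kähler form $\omega$. All Kähler forms are smooth. For a Kähler form $\chi$, put
$$\mu_\chi=\frac{\chi^n}{\int_X\chi^n},\qquad \mu=\mu_\omega,\qquad F_\chi=\frac{d\mu_\chi}{d\mu},\qquad \Delta_\chi u=\operatorname{tr}_\chi(i\partial\bar\partial u).$$
The eigenvalues of $-\Delta_\chi$, with multiplicity, are $0=\lambda_0(\chi)<\lambda_1(\chi)\le\cdots$. For real functions we write
$$E_\chi(u)=\int|\partial u|_\chi^2\,d\mu_\chi,\qquad \|u\|_\chi^2=\int u^2\,d\mu_\chi,\qquad \|u\|_{1,\chi}^2=E_\chi(u)+\|u\|_\chi^2 .$$
The associated bilinear form is $E_\chi(u,v)=-\int v\,\Delta_\chi u\,d\mu_\chi$.

**Monge–Ampère losses.** Let $\mathcal H$ be the set of Kähler forms $\chi=\omega+i\partial\bar\partial\varphi$. By Calabi's uniqueness theorem, $\omega$ is the only solution of $F_\chi=1$ in $\mathcal H$. In the application, $\omega$ is the unknown Ricci-flat metric and $\mu$ is proportional to $\Omega\wedge\bar\Omega$, where $\Omega$ is the holomorphic volume form. Hence $F_\chi$ can be evaluated without knowing $\omega$. None of our proofs uses Ricci-flatness.

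A *penalty* is a convex function $\Phi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Its loss is
$$\ell_\Phi(\chi)=\int\Phi(|F_\chi-1|)\,d\mu .$$
The choice $\Phi(t)=t$ gives $\sigma(\chi)$. We write $\ell_*$ for the loss of
$$\Phi_*(t)=t\log^n(e+t).$$
Note that $\sigma\le\ell_*$.

## 4 Spectral Stability and Failure Modes of Monge–Ampère Losses

We adapt the stability notion of [10] to the quantity being computed.

**Definition 4.1.** The loss $\ell_\Phi$ is *spectrally stable* if, for every sequence $\chi_j\in\mathcal H$ with $\ell_\Phi(\chi_j)\to0$, we have $\lambda_k(\chi_j)\to\lambda_k(\omega)$ for all $k$.

**Stability of the spectrum.** The first theorem compares two metrics in an arbitrary Kähler class. Both may be very degenerate.

**Theorem 4.2.** *Let $q>n$, $K>0$ and $\gamma=\frac1{60}\left(\frac1n-\frac1q\right)$. There is $C=C(X,\omega,q,K)$ with the following property. If $\chi,\chi'$ are cohomologous Kähler forms with*
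$$\int F_\chi\log^q(e+F_\chi)\,d\mu\le K,\qquad \ell:=\int\Phi_*(|F_{\chi'}-F_\chi|)\,d\mu\le1,$$
*then*
$$\sup_{k\ge1}\left|\frac1{\lambda_k(\chi)}-\frac1{\lambda_k(\chi')}\right|\le C\,\ell^{\gamma}\int_X\chi\wedge\omega^{n-1}.\tag{1}$$

Appendix B contains the proof. For a fixed target and a fixed eigenvalue, the rate improves.

**Theorem 4.3.** *For each $k$ there are $\delta_k,C_k>0$, depending only on $(X,\omega,k)$, such that every $\chi\in\mathcal H$ with $\ell_*(\chi)\le\delta_k$ satisfies*
$$|\lambda_k(\chi)-\lambda_k(\omega)|\le C_k\,\sigma(\chi).$$
*Moreover, every eigenfunction $u$ for $\lambda_k(\chi)$ with $\|u\|_\chi=1$ lies within $C_k\sqrt{\sigma(\chi)}$ of the $\lambda_k(\omega)$-eigenspace of $\omega$, in the norm $\|\cdot\|_{1,\chi}$.*

This is proved in Appendix C, where we also check that the linear rate is optimal.

**Failure modes.** The penalty $\Phi_*$ marks the exact threshold.

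**Theorem 4.4.** *The loss $\ell_\Phi$ is spectrally stable if and only if*
$$\liminf_{t\to\infty}\frac{\Phi(t)}{t\log^nt}>0.\tag{2}$$
*If (2) fails, there are $\chi_j\in\mathcal H$ with $\ell_\Phi(\chi_j)\to0$ and $\lambda_k(\chi_j)\to0$ for every $k$.*

For distances, even a uniform bound on the residual is insufficient.

**Theorem 4.5.** *Let $n\ge2$, $\varepsilon>0$ and $1\le p<n-\frac12$. There is $\chi\in\mathcal H$ with*
$$\sup_X|F_\chi-1|\le\varepsilon,\qquad \|\operatorname{Ric}\chi-\operatorname{Ric}\omega\|_{L^p(X,\omega)}\le\varepsilon,\qquad \operatorname{diam}(X,\chi)\le\varepsilon .$$

These two theorems are proved in Appendices D and E.

**Discussion.** A small $\sigma$ already places an eigenvalue of $\chi$ near each given eigenvalue of $\omega$ (Remark C.2). It does not exclude additional, spurious eigenvalues. A small $\ell_*$ excludes them, and then $\sigma$ bounds the remaining error.

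Theorems 4.2 and 4.5 together give Kähler metrics that shrink to a point in the Gromov–Hausdorff sense while their spectra converge to the Calabi–Yau spectrum. On a threefold, their $L^2$ Ricci loss can tend to zero as well. The failures in Theorems 4.4 and 4.5 persist under small $C^4$ changes of the potential, so they occur in every ansatz that is dense in $C^4$.

## 5 Choosing a Loss for Spectral Computations

The theorems give two practical criteria. One may train with a superlinear power, or keep $\sigma$ and supplement it with a very crude upper bound on the density.

**Corollary 5.1.** *The conclusions of Theorem 4.3 hold in each of the following cases:*

1. *$1<p\le\infty$ and $\|F_\chi-1\|_{L^p(\mu)}$ is small, depending on $(X,\omega,k,p)$. The eigenvalue error is then at most $C_k\|F_\chi-1\|_{L^p(\mu)}$.*
2. *$\sigma(\chi)\log^n(e+\sup F_\chi)\le\delta_k$.*

*Proof.* For the first case, use $\Phi_*(t)\le C_p(t+t^p)$ for finite $p$, and Hölder's inequality. For the second, use $|F_\chi-1|\le\sup F_\chi$. ∎

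The target need not be smooth. A singular volume form determines a limiting spectrum, independently of how it is approximated.

**Corollary 5.2.** *Let $\chi_j$ lie in a fixed Kähler class. Suppose that $F_{\chi_j}\to F$ in $L^1(\mu)$ and that $\int F_{\chi_j}\log^q(e+F_{\chi_j})\,d\mu$ is bounded for some $q>n$. For every $k\ge1$, the sequence $\lambda_k(\chi_j)$ converges to a number in $(0,\infty)$ that depends only on $k$, $F$ and the class.*

*Proof.* Hölder's inequality gives
$$\int\Phi_*(|F_{\chi_i}-F_{\chi_j}|)\,d\mu\le C\|F_{\chi_i}-F_{\chi_j}\|_{L^1}^{1-n/q}.$$
By (1), $1/\lambda_k(\chi_j)$ is a Cauchy sequence. Interlacing two approximations shows that its limit is unique.

It remains to bound $\lambda_k(\chi_j)$ from above. For smooth $f$ we have $E_{\chi_j}(f)\le C\|f\|_{C^1}^2$, since $\int\omega\wedge\chi_j^{n-1}$ is constant. Apply the min–max principle to a $(k+1)$-dimensional space of smooth functions on which $\int f^2F\,d\mu$ is positive definite. ∎

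## 6 Conclusions

A convex Monge–Ampère loss controls the scalar spectrum exactly when its penalty grows at least like $t\log^nt$. In dimension at least two, no such loss controls distances.

The results have some limitations. We have not optimized $\gamma$ or evaluated the constants numerically. The losses are exact integrals, so sampling error needs a separate analysis. We also leave open the corresponding thresholds for Laplacians on forms and bundles.

## A Notation and Auxiliary Results

For a closed real $(1,1)$-form $\theta$, write $\theta_\psi=\theta+i\partial\bar\partial\psi$. Constants $C$ may change from line to line. We use three classical results.

**Lemma A.1** ([1, 24]). *Let $\xi$ be a Kähler form and $\Upsilon$ a smooth positive volume form. The equation $\xi_v^n=e^v\Upsilon$ has a smooth solution with $\xi_v>0$. If $\int\Upsilon=\int\xi^n$, so does $\xi_v^n=\Upsilon$, and this solution is unique up to a constant.*

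**Lemma A.2** ([25]). *There are $\alpha,C>0$, depending on $(X,\omega)$, such that $\int e^{\alpha|\psi|}d\mu\le C$ for all smooth $\psi$ with $\omega_\psi>0$ and $\max\psi=0$.*

**Lemma A.3** (see [21]). *Let $\theta$ be a smooth representative of a Kähler class. The Monge–Ampère energy $\mathcal E$, defined on smooth $\psi$ with $\theta_\psi>0$, satisfies*
$$\mathcal E(\psi')\le\mathcal E(\psi)+\int(\psi'-\psi)\,d\mu_{\theta_\psi}.$$

We also record two elementary facts. First, for $\psi$ as in Lemma A.2, $h\ge0$, $s>0$ and $T\ge0$,
$$\int_{\{|\psi|\ge T\}}|\psi|^sh\,d\mu\le C_s\Big(e^{-\alpha T/4}+\int h\log^s(e+h)\,d\mu\Big).\tag{3}$$
Indeed, where $h\le e^{\alpha|\psi|/2}$ we apply Lemma A.2, and elsewhere $|\psi|\le(2/\alpha)\log h$.

Second, if $\xi$ and $\xi_v$ are Kähler and $\xi_v^n=G\xi^n$, then
$$\Delta_\xi v\ge n(G^{1/n}-1)\ge\log G,\qquad E_\xi(v)\le n\int v(1-G)\,d\mu_\xi.\tag{4}$$
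The pointwise bound is the arithmetic–geometric mean inequality. The integral bound follows by keeping one of the nonnegative terms in
$$\int v(\xi^n-\xi_v^n)=\sum_{j=0}^{n-1}\int i\partial v\wedge\bar\partial v\wedge\xi^j\wedge\xi_v^{n-1-j}.$$

## B Proof of Theorem 4.2

By uniqueness we may assume $\ell>0$. Let $\theta$ be the $\omega$-harmonic representative of $[\chi]$. It is the $L^2$ projection of $\chi$ onto a finite-dimensional space of smooth forms. Since $|\chi|_\omega\le C\operatorname{tr}_\omega\chi$, we get $\sup|\theta|_\omega\le C\int\chi\wedge\omega^{n-1}$.

Both sides of (1) are homogeneous of degree one under a common scaling of $\chi,\chi'$. We may therefore assume that $\int\chi\wedge\omega^{n-1}$ equals a constant depending only on $(X,\omega)$, chosen so small that $\theta\le\omega$. Then (3) applies to every element of
$$\mathcal P=\{\psi\in C^\infty(X):\theta_\psi>0,\ \max\psi=0\}.$$
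Put $R=F_{\chi'}-F_\chi$ and $\kappa=\frac1n-\frac1q$. In this appendix, $\xi$ denotes either $\chi$ or $\chi'$, and constants depend only on $(X,\omega,q,K)$.

**Lemma B.1.** *For $\psi\in\mathcal P$ and every Borel set $S$,*
$$\|\psi\|_{L^n(S,\mu_\xi)}\le C\big(\mu_\xi(S)^\kappa+\ell^{1/n}\big),\qquad \int|\psi||R|\,d\mu\le C\sqrt\ell .$$

*Proof.* By (3), $\int|\psi|^qF_\chi\,d\mu\le C$. Since $F_\xi\le F_\chi+|R|$, another use of (3) gives, for $T\ge1$,
$$\int_S|\psi|^nd\mu_\xi\le T^n\mu_\xi(S)+CT^{n-q}+C(e^{-\alpha T/4}+\ell).$$
Take $T=\mu_\xi(S)^{-1/q}$. Similarly, $\int|\psi||R|\,d\mu\le T\ell+C(e^{-\alpha T/4}+\ell)$ for $T\ge1$, and we take $T=\ell^{-1/2}$. ∎

**Lemma B.2.** *We have $\lambda_1(\xi)\ge1/C$. If $u$ is Lipschitz and $S=\{u\ne0\}$, then*
$$\|u\|_\xi^2\le C\big(\mu_\xi(S)^\kappa+\ell^{1/n}\big)\|u\|_{1,\xi}^2.\tag{5}$$

*Proof.* Normalize $\|u\|_\xi=1$ and put $a=(3/4)^{1/n}$. Given $\varepsilon\in(0,1)$, choose a smooth $G>0$ with $\int G\,d\mu_\xi=1$ and $G\ge(1-\varepsilon)u^2$.

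*Step 1: a barrier.* By Lemma A.1 there are Kähler forms
$$\xi_1=\xi+i\partial\bar\partial v_1,\qquad \xi_2=(1-a)\xi+i\partial\bar\partial v_2$$
with $\xi_1^n=G\xi^n$ and $\xi_2^n=e^{av_1+v_2}\xi^n$. Set $v=av_1+v_2$. Then $\xi_v=a\xi_1+\xi_2$, so
$$\Delta_\xi v\ge naG^{1/n}-n .$$
At a maximum point of $v$ we have $\xi_2\le\xi_v\le\xi$. Hence $v\le0$ everywhere.

Also $\int e^vd\mu_\xi=(1-a)^n=:2b$, so the set $\{e^v\ge b\}$ has $\mu_\xi$-measure at least $b$. Write $\xi=\theta_\varphi$ with $\varphi\in\mathcal P$. By Lemma B.1, this set contains a point where $|\varphi|\le C$. Therefore $\max(\varphi+v)\ge-C$. With $\psi=\varphi+v-\max(\varphi+v)\in\mathcal P$, and using $\varphi\le0$, we obtain
$$0\le-v\le|\psi|+C.\tag{6}$$

*Step 2: testing the barrier.* For $c\ge1$, let $w=c-v\ge c$. Expanding $|\partial u-(u/w)\partial w|_\xi^2\ge0$ and integrating by parts gives Barta's inequality, and so
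$$E_\xi(u)\ge\int u^2\frac{-\Delta_\xi w}{w}\,d\mu_\xi\ge na(1-\varepsilon)^{1/n}\int\frac{|u|^{2+2/n}}{w}\,d\mu_\xi-\frac nc .$$
Hölder's inequality gives
$$1=\int u^2d\mu_\xi\le\Big(\int\frac{|u|^{2+2/n}}{w}\,d\mu_\xi\Big)^{\frac n{n+1}}\Big(\int_Sw^nd\mu_\xi\Big)^{\frac1{n+1}} .$$
Estimate the last factor by (6) and Lemma B.1, and let $\varepsilon\to0$. This yields
$$E_\xi(u)\ge\frac{na}{c\,\mu_\xi(S)^{1/n}+C(\mu_\xi(S)^\kappa+\ell^{1/n})}-\frac nc,\tag{7}$$
with $C$ independent of $c$. Taking $c=1$ proves (5).

Finally, let $u$ be the positive or negative part of a first eigenfunction, chosen so that $\mu_\xi(S)\le\frac12$. Its Rayleigh quotient is $\lambda_1(\xi)$. Since $a>2^{-1/n}$, a sufficiently large fixed $c$ in (7) gives a uniform positive lower bound. ∎

In particular, $\|z\|_\xi^2\le CE_\xi(z)$ whenever $z$ has mean zero or median zero with respect to $\mu_\xi$.

For an orthonormal eigenbasis $(u_k)$ of $\xi$, define the quadratic form of the Green operator,
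$$Q_\xi(g)=\sum_{k\ge1}\frac1{\lambda_k(\xi)}\Big(\int gu_k\,d\mu_\xi\Big)^2\le C\|g\|_\xi^2 .$$

**Lemma B.3.** *For smooth $g$, we have $|Q_\chi(g)-Q_{\chi'}(g)|\le C\ell^{1/10}\sup|g|^2$.*

*Proof.* Assume $|g|\le1$. Put $g_\xi=g-\int g\,d\mu_\xi$ and $\nu_s^\xi=(1+sg_\xi)\mu_\xi$ for $|s|\le\frac14$. Let $\psi_s\in\mathcal P$ be the potential whose normalized volume form is $\nu_s^\xi$. Thus $\theta_{\psi_0}=\xi$.

*Step 1: uniform linearization.* For $s\neq0$ let $v_s=(\psi_s-\psi_0)/s$. We claim that
$$\int v_sg_\xi\,d\mu_\xi=-Q_\xi(g)+O(|s|^{1/2}).\tag{8}$$
Solve $-\Delta_\xi h=g_\xi$, so that $E_\xi(h)=\int hg_\xi\,d\mu_\xi=Q_\xi(g)\le C$. By (4) and Lemma B.2,
$$E_\xi(v_s)\le-n\int v_sg_\xi\,d\mu_\xi\le CE_\xi(v_s)^{1/2}.$$
Let $z$ be $v_s+h$ minus a median of that function. Then $\|z\|_\xi\le C$.

Again by (4),
$$\Delta_\xi(sz)\ge\log(1+sg_\xi)-sg_\xi\ge-4s^2 .$$
The left side has mean zero, so $\int|\Delta_\xi z|\,d\mu_\xi\le8|s|$. The truncation $\tilde z=\max(-1,\min(z,1))$ has median zero, and
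$$E_\xi(\tilde z)=-\int\tilde z\,\Delta_\xi z\,d\mu_\xi\le8|s| .$$
Thus $\mu_\xi\{|z|>1\}\le\|\tilde z\|_\xi^2\le C|s|$, and
$$\int|z|\,d\mu_\xi\le\|\tilde z\|_\xi+\|z\|_\xi\,\mu_\xi\{|z|>1\}^{1/2}\le C|s|^{1/2}.$$
Since $g_\xi$ is bounded and has mean zero, (8) follows.

*Step 2: second differences of the energy.* Define
$$J(\nu)=\sup_{\psi\in\mathcal P}\Big(\mathcal E(\psi)-\int\psi\,d\nu\Big).$$
The same functional serves for both $\chi$ and $\chi'$. By Lemma A.3, the supremum for $\nu_s^\xi$ is attained at $\psi_s$. The function $s\mapsto J(\nu_s^\xi)$ is a supremum of affine functions with bounded slopes. It is therefore convex and Lipschitz, with subgradient $-\int\psi_sg_\xi\,d\mu_\xi$ at $s$. For $0<t\le\frac14$, (8) gives
$$\begin{aligned}J(\nu_t^\xi)+J(\nu_{-t}^\xi)-2J(\nu_0^\xi)&=-\int_0^ts\int(v_s+v_{-s})g_\xi\,d\mu_\xi\,ds\\&=t^2Q_\xi(g)+O(t^{5/2}).\end{aligned}\tag{9}$$

*Step 3: comparison.* The density of $\nu_s^{\chi'}-\nu_s^\chi$ with respect to $\mu$ is
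$$(1+sg_{\chi'})R+s(g_{\chi'}-g_\chi)F_\chi,$$
and $|g_{\chi'}-g_\chi|\le\ell$. By the definition of $J$ and Lemma B.1,
$$|J(\nu_s^{\chi'})-J(\nu_s^\chi)|\le\sup_{\psi\in\mathcal P}\int|\psi|\,(2|R|+\ell F_\chi)\,d\mu\le C\sqrt\ell .$$
Hence (9) gives $|Q_\chi(g)-Q_{\chi'}(g)|\le C(\sqrt t+t^{-2}\sqrt\ell)$. Take $t=\ell^{1/5}/4$. ∎

**Proof of Theorem 4.2.** Let $(\xi,\xi')$ be $(\chi,\chi')$ in either order, and put $\eta=1/\lambda_k(\xi)$. It suffices to show that
$$\eta\le1/\lambda_k(\xi')+C\ell^\gamma .$$
We may assume $\eta\ge\ell^\gamma$.

Let $M=\ell^{-1/40}$. Choose a smooth odd function $\Theta$ with $\Theta(x)=x$ on $[-M,M]$, $0\le\Theta'\le1$ and $|\Theta|\le2M$. Let $(u_i)$ and $(u_i')$ be orthonormal eigenbases of $\xi$ and $\xi'$. On the unit sphere of $\operatorname{span}(u_1,\dots,u_k)$, the map
$$g\longmapsto\Big(\int\Theta(g)u_i'\,d\mu_{\xi'}\Big)_{i=1}^{k-1}\in\mathbb R^{k-1}$$
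is odd and continuous. By the Borsuk–Ulam theorem it vanishes at some $g$. For this $g$,
$$Q_{\xi'}(\Theta(g))\le\frac{\|\Theta(g)\|_{\xi'}^2}{\lambda_k(\xi')}\le\frac{1+4M^2\ell}{\lambda_k(\xi')}\le\frac1{\lambda_k(\xi')}+C\ell^\gamma .$$

On the other hand, $Q_\xi(g)\ge\eta$ and $E_\xi(g)\le1/\eta$. We have $|g-\Theta(g)|\le(|g|-M)_+$ and $\mu_\xi\{|g|>M\}\le M^{-2}$. Since $M^{-2\kappa}=\ell^{3\gamma}$, applying (5) to $(|g|-M)_+$ gives
$$\|g-\Theta(g)\|_\xi^2\le C(\ell^{3\gamma}+\ell^{1/n})(1+\eta^{-1})\le C\ell^{2\gamma}.$$
The form $Q_\xi$ is uniformly bounded on $L^2(\mu_\xi)$, so $Q_\xi(\Theta(g))\ge\eta-C\ell^\gamma$. Finally, Lemma B.3 gives
$$|Q_\xi(\Theta(g))-Q_{\xi'}(\Theta(g))|\le CM^2\ell^{1/10}=C\ell^{1/20}\le C\ell^\gamma .$$
Combining the three estimates proves (1). ∎

## C Proof of Theorem 4.3

Here $\chi=\omega_\varphi$ with $\int\varphi\,d\mu=0$. Write $F=F_\chi$ and $\sigma=\sigma(\chi)$. We may assume $\sigma>0$. The next lemma makes no assumption on $\ell_*$.

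**Lemma C.1.** *For each smooth $f$ there is $C=C(X,\omega,f)$ such that, for all Lipschitz $u$,*
$$|E_\chi(f)-E_\omega(f)|+\big|\|f\|_\chi^2-\|f\|_\omega^2\big|\le C\sigma,\tag{10}$$
$$\Big|E_\chi(f,u)+\int u\,\Delta_\omega f\,d\mu_\chi\Big|\le C\sqrt\sigma\,\|u\|_{1,\chi}.\tag{11}$$

*Proof. Step 1: a pointwise defect.* At each point choose an $\omega$-unitary frame in which $\chi$ is diagonal, with entries $a_1,\dots,a_n$. For $I\subset\{1,\dots,n\}$, put
$$a_I=\prod_{i\in I}a_i,\qquad b_i=F/a_i,\qquad D=\sum_I(\sqrt{a_I}-1)^2 .$$
Since $[\chi]=[\omega]$, we have $\int\sum_{|I|=j}a_I\,d\mu=\binom nj$. The arithmetic–geometric mean inequality gives
$$\sum_{|I|=j}\sqrt{a_I}\ge\binom njF^{j/(2n)}\ge\binom nj\min(F,1).$$
As $\int\min(F,1)\,d\mu=1-\sigma/2$, it follows that $\int D\,d\mu\le2^n\sigma$.

On $\mathcal G=\{D\le\frac14\}$ we have $\frac14\le a_I\le\frac94$ and $|a_I-1|\le C\sqrt D$. Off $\mathcal G$ we have $1\le4D$ and $a_I\le10D$.

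*Step 2: proof of (10).* The bound for the $L^2$ norms is immediate. By Step 1, on all of $X$,
$$\Big|b_i-1-\sum_{j\ne i}(a_j-1)\Big|\le CD .$$
Since $E_\chi(f)=\int\sum_ib_i|\partial_if|^2d\mu$, the difference $E_\chi(f)-E_\omega(f)$ equals, up to $O(\sigma)$,
$$\frac{n(n-1)}{\int\omega^n}\int i\partial f\wedge\bar\partial f\wedge i\partial\bar\partial\varphi\wedge\omega^{n-2}=-\frac{n(n-1)}{\int\omega^n}\int\varphi\,(i\partial\bar\partial f)^2\wedge\omega^{n-2}.\tag{12}$$
This term is absent when $n=1$. By (4), $\Delta_\omega\varphi\ge-n(1-F)_+$. The left side has mean zero, so $\|\Delta_\omega\varphi\|_{L^1(\mu)}\le n\sigma$. The Green operator of $\omega$ is bounded on $L^1$. Hence $\|\varphi\|_{L^1(\mu)}\le C\sigma$, and (12) is $O(\sigma)$.

*Step 3: proof of (11).* Let $\|u\|_{1,\chi}=1$ and $M=\sigma^{-1/2}$. Write $u=u'+u''$ with $u'=\max(-M,\min(u,M))$. The contribution of $u'$ is
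$$\int u'\sum_i(F-b_i)f_{i\bar i}\,d\mu .$$
Its absolute value is at most
$$C\int_{\mathcal G}|u|\sqrt D\,d\mu+CM\int D\,d\mu\le C\sqrt\sigma,$$
where we used $F\ge\frac14$ on $\mathcal G$.

The function $u''$ vanishes outside $S=\{|u|>M\}$, and $\mu_\chi(S)\le\sigma$. Step 1 gives $b_i\le4F+10D$, so $\int_S|\partial f|_\chi^2d\mu_\chi\le C\sigma$. By Cauchy–Schwarz, both $E_\chi(f,u'')$ and $\int u''\Delta_\omega f\,d\mu_\chi$ are $O(\sqrt\sigma)$. ∎

**Proof of Theorem 4.3.** Put $\lambda=\lambda_k(\omega)$. Let $m$ be the largest index with $\lambda_m(\omega)=\lambda$, and let $2\rho=\lambda_{m+1}(\omega)-\lambda>0$. Apply Theorem 4.2 to the pair $(\omega,\chi)$, with $F_\omega=1$ and $q=2n$. If $\delta_k$ is small, we get $\lambda_{m+1}(\chi)\ge\lambda+\rho$.

Let $e_0,\dots,e_m$ be the first orthonormal eigenfunctions of $\omega$, and let $V$ be their span. Let $U$ be the span of the first $m+1$ eigenfunctions of $\chi$, and let $P$ be the $L^2(\mu_\chi)$-orthogonal projection onto $U$. It is also orthogonal for $E_\chi$. For $w_i=e_i-Pe_i$, the spectral gap and (11) give
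$$\begin{aligned}C^{-1}\|w_i\|_{1,\chi}^2&\le E_\chi(w_i)-\lambda_i(\omega)\|w_i\|_\chi^2\\&=E_\chi(e_i,w_i)+\int w_i\,\Delta_\omega e_i\,d\mu_\chi\le C\sqrt\sigma\,\|w_i\|_{1,\chi}.\end{aligned}$$
Thus $\|f-Pf\|_{1,\chi}^2\le C\sigma\|f\|_\omega^2$ for $f\in V$. Orthogonality and (10) now yield, uniformly on $V$,
$$\|Pf\|_\chi^2=(1+O(\sigma))\|f\|_\omega^2,\qquad E_\chi(Pf)=E_\omega(f)+O(\sigma)\|f\|_\omega^2.\tag{13}$$
For small $\delta_k$, the map $P:V\to U$ is therefore an isomorphism. The min–max principle on these two spaces gives $|\lambda_i(\chi)-\lambda_i(\omega)|\le C\sigma$ for all $i\le m$.

A unit eigenfunction $u$ for $\lambda_k(\chi)$ then lies in $U$. So $u=Pf$, with $f=\sum c_ie_i$ and bounded coefficients. Test its equation against $Pe_i$ and polarize (13). This gives $(\lambda_i(\omega)-\lambda)c_i=O(\sigma)$. Hence $u$ is within $C\sqrt\sigma$ of $\sum_{\lambda_i(\omega)=\lambda}c_ie_i$ in $\|\cdot\|_{1,\chi}$. ∎

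**Remark C.2.** Suppose only that $\sigma$ is small. Expand $e_k=\sum d_iu_i$ in an orthonormal eigenbasis of $\chi$. Then (11) and (10) give
$$\sum_i\frac{(\lambda_i(\chi)-\lambda)^2}{1+\lambda_i(\chi)}\,d_i^2\le C\sigma,\qquad\sum_id_i^2\ge\frac12 .$$
So some eigenvalue of $\chi$ lies within $C\sqrt\sigma$ of $\lambda$.

**Remark C.3.** The linear rate is optimal already for $k=1$. Let $f=e_1$, $\lambda=\lambda_1(\omega)$ and $\chi_t=\omega_{t\varphi}$. Using (12), as in [23],
$$\frac d{dt}\Big|_{t=0}\big(E_{\chi_t}(f)-\lambda\|f\|_{\chi_t}^2\big)=\int\varphi\,\big(\lambda^2f^2+|\partial\bar\partial f|^2-2\lambda|\partial f|^2\big)\,d\mu .$$
The bracket is positive at a maximum of $f$, so some $\varphi$ makes this derivative negative. The $\mu_{\chi_t}$-mean of $f$ is $O(t)$, so subtracting it changes $\|f\|_{\chi_t}^2$ by $O(t^2)$. Hence $\lambda_1(\chi_t)\le\lambda-ct$ for some $c>0$ and small $t>0$, while $\sigma(\chi_t)\le Ct$.

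## D Proof of Theorem 4.4

Suppose (2) holds. For every $\varepsilon>0$ there is $C_\varepsilon$ with $\Phi_*\le\varepsilon+C_\varepsilon\Phi$. Thus $\ell_\Phi\to0$ implies $\ell_*\to0$, and Theorem 4.3 gives stability.

Now suppose (2) fails. It suffices to make $\ell_\Phi(\chi)$ and $\lambda_k(\chi)$ simultaneously as small as we like for each fixed $k$. We can then choose $\chi_j$ with $\ell_\Phi(\chi_j)+\lambda_j(\chi_j)\le1/j$.

*Step 1: construction.* Fix $k+1$ disjoint coordinate balls $\{|z|<3\}$. Fix a cutoff $\zeta$ that equals $1$ on $\{|z|\le1\}$ and is supported in $\{|z|<2\}$. For small $\varepsilon>0$ and $L\ge1$, put $r=\sqrt\varepsilon\,e^{-L}$. In each ball define
$$\varphi=\varepsilon\,\zeta\log(|z|^2+r^2),$$
and extend by zero. The form $\chi=\omega_\varphi$ satisfies $\chi\ge\omega$ on $\{|z|\le1\}$. Elsewhere it equals $\omega+O(\varepsilon)$, uniformly in $L$. So $\chi\in\mathcal H$.

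On $\{|z|\le1\}$, the form $\chi$ is uniformly comparable to a form with Euclidean eigenvalues
$$a=1+\frac{\varepsilon}{|z|^2+r^2}\quad(n-1\text{ times}),\qquad b=1+\frac{\varepsilon r^2}{(|z|^2+r^2)^2}\le a .$$
On $B=\{|z|^2\le\varepsilon\}$ we have $a\le3\varepsilon/(|z|^2+r^2)$. Estimating and integrating $a^{n-1}b$ gives
$$1\le F_\chi\le t:=C_0e^{2nL}\ \text{ on }B,\qquad \mu_\chi(B)\le C\varepsilon^n,\qquad \mu_\chi\{|z|\le r\}\ge\varepsilon^n/C.\tag{14}$$

*Step 2: small eigenvalues.* In each ball, let $u=1$ on $\{|z|\le r\}$ and $u=L^{-1}\log(\sqrt\varepsilon/|z|)$ on the rest of $B$. Set $u=0$ outside $B$. Then
$$E_\chi(u)\le\frac C{L^2}\int_{r\le|z|\le\sqrt\varepsilon}\frac{a^{n-1}}{|z|^2}\,dV\le\frac{C\varepsilon^{n-1}}L .$$
The $k+1$ functions have disjoint supports. By (14) and min–max,
$$\lambda_k(\chi)\le\frac C{\varepsilon L}.\tag{15}$$

*Step 3: small loss.* Outside the sets $B$, the density $F_\chi$ is uniformly bounded and tends to $1$ almost everywhere as $\varepsilon\to0$. That part of the loss tends to zero by dominated convergence. On $B$, convexity gives $\Phi(F_\chi-1)\le F_\chi\,\Phi(t)/t$. Hence, by (14),
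$$\ell_\Phi(\chi)\le o(1)+C(\varepsilon L)^n\,\frac{\Phi(t)}{\Phi_*(t)}.\tag{16}$$
Choose $t_j\to\infty$ with $\eta_j=\Phi(t_j)/\Phi_*(t_j)\to0$, and define $L_j$ by $t_j=C_0e^{2nL_j}$. Put
$$\varepsilon_j=L_j^{-1}\min\big(\eta_j^{-1/(2n)},\sqrt{L_j}\big).$$
Then $\varepsilon_j\to0$, $\varepsilon_jL_j\to\infty$ and $(\varepsilon_jL_j)^n\eta_j\to0$. The right sides of (15) and (16) both tend to zero. ∎

## E Proof of Theorem 4.5

We shorten a long curve and compensate in the transverse directions. Lengths are normalized so that $i\sum dz_j\wedge d\bar z_j$ corresponds to the metric $2\sum|dz_j|^2$.

*Step 1: construction.* Choose a smooth embedded closed curve $\Gamma$ that is $\varepsilon/4$-dense for $\omega$. Fix $\eta\in(0,1)$ with $\sqrt\eta\,\operatorname{length}_\omega(\Gamma)\le\varepsilon/4$. Constants below may depend on $\Gamma$ and $\eta$.

Along $\Gamma$, split $TX$ into the complex line spanned by the tangent and its orthogonal complement. Write $\omega=\omega'+\omega''$ accordingly. The normal exponential map identifies a tube around $\Gamma$ with small normal vectors $y=y'+y''$, decomposed in the same way. Define smooth functions on the tube by
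$$p_1=|y'|^2,\qquad p_2=\tfrac12|y''|^2 .$$
At a point of $\Gamma$, take holomorphic coordinates that are unitary there, with $\Gamma$ tangent to the $\operatorname{Re}z_1$ axis. Then $p_1=2(\operatorname{Im}z_1)^2+O(|z|^3)$ and $p_2=\sum_{j\ge2}|z_j|^2+O(|z|^3)$. Thus, along $\Gamma$,
$$i\partial\bar\partial p_1=\omega',\qquad i\partial\bar\partial p_2=\omega''.$$

Fix a smooth $a:\mathbb R\to[\eta,1]$ that equals $1$ on $(-\infty,0]$ and $\eta$ on $[1,\infty)$. For small $r>0$, put $\tau=r\log(r/|y|)$ and
$$\varphi=(a(\tau)-1)\,p_1+\big(a(\tau)^{-1/(n-1)}-1\big)\,p_2 .$$
The coefficients are constant near $\Gamma$ and vanish for $|y|\ge r$. So $\varphi$ extends smoothly to $X$. Let $\chi=\omega_\varphi$.

*Step 2: the residuals.* On $\{0<|y|<r\}$ we have
$$|\nabla^j\tau|\le Cr|y|^{-j}\quad(1\le j\le4),\qquad |\nabla^jp_i|\le C|y|^{2-j}\quad(0\le j\le4).$$
Every term of $i\partial\bar\partial\varphi$ in which a derivative falls on $\tau$ is therefore $O(r)$. Up to $O(r)$, the eigenvalues of $\chi$ relative to $\omega$ are $a(\tau)$, once, and $a(\tau)^{-1/(n-1)}$, with multiplicity $n-1$. The product of these numbers is $1$. For small $r$ we conclude that $\chi\in\mathcal H$, that $C^{-1}\omega\le\chi\le C\omega$, and that $\sup|F_\chi-1|\le Cr$.

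The same bounds give $|\nabla^j\chi|\le C|y|^{-j}$ for $j=1,2$. Hence
$$|\operatorname{Ric}\chi-\operatorname{Ric}\omega|=|i\partial\bar\partial\log F_\chi|\le C|y|^{-2}$$
on $\{0<|y|<r\}$, and the difference vanishes for $|y|\ge r$ and outside the tube. Since $\Gamma$ has real codimension $2n-1$,
$$\|\operatorname{Ric}\chi-\operatorname{Ric}\omega\|_{L^p}^p\le Cr^{2n-1-2p}\longrightarrow0\qquad(r\to0).$$

*Step 3: the diameter.* The $\chi$-length of $\Gamma$ is $\sqrt\eta\,\operatorname{length}_\omega(\Gamma)\le\varepsilon/4$. Join any point of $X$ to $\Gamma$ by a shortest $\omega$-geodesic. Its part in $\{|y|<r\}$ has $\omega$-length at most $r$, and $\chi=\omega$ on the rest. Its $\chi$-length is therefore at most $\varepsilon/4+Cr$. It follows that
$$\operatorname{diam}(X,\chi)\le\tfrac34\varepsilon+2Cr .$$
Taking $r$ small gives all three assertions. ∎
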